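# ZGR at Any Depth: Vanishing Bias and Exact Debiasing in Smooth Balanced Networks of Discrete Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient estimators of straight-through type are designed for one discrete variable and then composed by backpropagation. We determine when this composition is valid in the central limit scaling. We consider networks of $N$ categorical variables with arbitrary acyclic wiring, so the depth may be as large as $N$. The connections are smooth, have strength $O(N^{-1/2})$, and are *balanced*: their mean part has sensitivity $O(1/N)$, for example because the weights have random signs.

We prove that a bounded backpropagation rule has vanishing bias on this class **if and only if** it is unbiased for quadratic functions. In particular, the zero-temperature Gumbel-Rao estimator (ZGR) has squared bias $O(1/N)$ and variance $O(1)$ in every parameter direction, on average over any random weights. The bounds do not depend on the depth or the number of categories, and no local rule has a better worst-case order of bias.

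We then remove the remaining bias by a randomized Lindeberg replacement. The resulting estimator is exactly unbiased in every smooth network. On the class above, with a fixed number of categories and polynomially many parameters, its relative extra cost and its extra variance over ZGR both tend to zero.

## 1 Introduction

Quantized networks, hierarchical latent variable models and networks with conditional computation contain long chains of discrete random variables. Training them requires the gradient of an expected loss.

Unbiased estimators based on the score function, such as RF($M$) (Kool et al., 2019), become noisy as the number of variables grows. Relaxed control variates help (Gu et al., 2016), but may need a separate pass for each layer (Tucker et al., 2017). Young (2022) gives a linear-time estimator whose variance is at most that of REINFORCE. Chung (2023) gives an unbiased backward rule for logistic networks and assesses its scaling experimentally.

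The practical alternative is to replace the missing Jacobian of each discrete variable by a local rule. Examples are straight-through (ST; Bengio et al., 2013), DARN (Gregor et al., 2014), straight-through Gumbel-Softmax (GS-ST; Jang et al., 2017) and Gumbel-Rao (GR; Paulus et al., 2021). Anonymous (2023) computed the zero-temperature limit of GR, called ZGR, and showed that it is unbiased for quadratic losses. The same rule is ReinMax at temperature one (Liu et al., 2023). Later work reduces its variance or raises the degree of exactness (Hooper & Shekhovtsov, 2026; Wang & Bui, 2026; He & Wu, 2026).

These guarantees are local. He & Wu (2026) and Vilar & Saiz (2026) bound the error at one variable by derivatives of the downstream function. In a deep model that function is itself an expectation over many discrete variables. Its derivatives are unknown, and backpropagation supplies only a biased estimate of the first one. It is therefore unclear what exactness on quadratics achieves at large depth. Anonymous (2023) also expected that ZGR would clearly outperform both ST and RF in some settings, and left this open.

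We answer both questions for smooth balanced networks with connections of strength $N^{-1/2}$, which we call *regular* (Definition 1). This is the scaling in which the discrete noise has a total effect of order one. Among bounded rules, unbiasedness for quadratics is exactly the condition for the bias to vanish (Theorems 1 and 2). We also construct a correction that makes ZGR exactly unbiased and needs to be computed on only a vanishing fraction of the iterations (Theorem 3). Table 1 summarizes the results.

**Table 1:** Worst case over regular networks with $N$ variables and any depth, for bounded numbers of categories and parameters. The lower bounds use at most three categories. Bias is root mean square over the random weights, and variance is averaged over them.

| Method | Bias | Variance | Expected passes |
|---|---|---|---|
| ST, DARN, GS-ST, GR (fixed temperature) | $\Omega(1)$ | – | $1$ |
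| RF($M$), fixed $M$ | $0$ | $\Omega(N)$ | $M$ |
| ZGR | $\Theta(N^{-1/2})$ | $O(1)$ | $1$ |
| Debiased ZGR | $0$ | that of ZGR $+\,O(N^{-1/2})$ | $1+O(N^{-1/2})$ |

We use the replacement method of Lindeberg (1922); see also Chatterjee (2006). Alfonsi & Bally (2019) iterate it at random positions to approximate semigroups, assuming that the exact semigroup has bounded derivatives. We have no such bound for a discrete network, so we arrange the expansion to differentiate its discrete part only once. We also borrow moment-matched relaxations (Shayer et al., 2018), randomized debiasing (Rhee & Glynn, 2015), and the analysis of matrix products in Schatten norms (Huang et al., 2022).

## 2 Background

Let $x\in\{1,\dots,K\}$ have probabilities $p=\operatorname{softmax}(\eta)$ and one-hot embedding $z=e_x$. Write $\Sigma=\operatorname{diag}(p)-pp^{\mathsf T}=\mathrm dp/\mathrm d\eta$. Gradients are row vectors, and $|\cdot|$ is the Euclidean or operator norm.

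**RF** Given $M\ge2$ independent samples with losses $f_m$, mean loss $\bar f$ and scores $S_m$, the estimator RF($M$) is $\frac1{M-1}\sum_m(f_m-\bar f)S_m$.

**Local rules** A *rule* is a $K\times K$ matrix $Z(\eta,x)$ that backpropagation uses in place of $\mathrm dz/\mathrm d\eta$. It is *bounded by $A$* if $\|Z(\eta,x)v\|_1\le A\|v\|_\infty$ for all $\eta,x,v$. It is *unbiased for quadratics* if

$$\sum_x p_x\,\mathrm Dh(e_x)\,Z(\eta,x)=\frac{\mathrm d}{\mathrm d\eta}\sum_xp_x\,h(e_x)\tag{1}$$

for all $\eta$ and all polynomials $h$ on $\mathbb R^K$ of degree at most two. A rule with independent internal noise has the same bias as its conditional average given $x$. Thus GS-ST has the bias of GR.

**ST, DARN and ZGR** These are the rules

$$Z^{\rm ST}=\Sigma,\qquad Z^{\rm DARN}=(e_x-p)(e_x-p)^{\mathsf T},\qquad Z^{\rm ZGR}=\tfrac12(Z^{\rm ST}+Z^{\rm DARN}).$$

ZGR is bounded by $3$ for every $K$ and satisfies (1) (Anonymous, 2023, Theorem 2).

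**Moment-matched relaxation** Let $\xi_1,\dots,\xi_K$ be independent uniform signs. The vector

$$\tilde z=p+\sum_x\xi_x\sqrt{p_x}\,(e_x-p)\tag{2}$$

is smooth in $\eta$. It has the same mean $p$ and covariance $\Sigma$ as $z$.

## 3 Method

We first define the networks, then characterize the rules whose bias vanishes, and finally remove the bias. Proofs are in Appendix A.

### 3.1 Networks

Let $\varepsilon=N^{-1/2}$ and let $\theta$ range over an open set $\Theta\subset\mathbb R^r$. The states $s_1,\dots,s_{N+1}\in\mathbb R^d\times\Theta$ and the variables $x_1,\dots,x_N$ are generated in order by

$$s_k=(u_k,\theta),\qquad u_k=\varepsilon\sum_{l<k}G_{kl}(s_l)\,z_l,\qquad z_k=e_{x_k},\qquad x_k\sim p_k(\cdot|s_k)=\operatorname{softmax}\eta_k(s_k).\tag{3}$$

Column $x$ of the $d\times K$ matrix $G_{kl}(s)$ is the *message* $g_{kl}(s,x)$ from node $l$ to node $k$. Setting messages to zero gives any acyclic wiring. The loss is $f(s_{N+1})$.

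The messages sent by node $l$ may depend on a random weight $\omega_l$, where $\omega_1,\dots,\omega_N$ are independent. The weights are drawn once, and the target is the gradient of the realized network:

$$F(\theta)=\mathbb E[f(s_{N+1})\mid\omega],\qquad J=\mathrm dF/\mathrm d\theta .$$

Networks without random weights are a special case. Put

$$\bar g_{kl}=\mathbb E_\omega\, g_{kl},\qquad m_{kl}(s)=\sum_xp_l(x|s)\,\bar g_{kl}(s,x).$$

**Definition 1.** The network is *$A$-regular* if the following hold for all $k,l,s,x,\omega$.

- **Smoothness.** The functions $g_{kl}(\cdot,x)$, $\eta_k(\cdot)_x$ and $f$ are $C^7$, their derivatives of orders $1,\dots,7$ have norm at most $A$, and $|g_{kl}|\le A$.
- **Balance.** $|\mathrm D^im_{kl}|\le A\varepsilon$ for $1\le i\le7$, and $\big|\sum_xp_l(x|s)\,\mathrm D\bar g_{kl}(s,x)\big|\le A\varepsilon$.

No lower bound on the probabilities is required. Section 4 gives examples.

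Backpropagation with a rule $Z$ assigns to a function $\psi(\theta,z_1,\dots,z_k)$ the formal derivative

$$\mathrm D^Z\psi=\partial_\theta\psi+\sum_{l\le k}\partial_{z_l}\psi\;Z(\eta_l,x_l)\,\mathrm D^Z\eta_l ,\tag{4}$$

evaluated at the sample. The definition is recursive, since $\eta_l$ is a function of $(\theta,z_{<l})$. Here $\partial_\theta$ holds all $z_l$ fixed. Let $\Phi(\theta,z_1,\dots,z_N)$ be the loss computed by (3) from arbitrary prescribed vectors $z_l\in\mathbb R^K$. The estimator and its bias are

$$J^Z=\mathrm D^Z\Phi,\qquad \operatorname{Bias}=\mathbb E[J^Z\mid\omega]-J.$$

### 3.2 Rules with Vanishing Bias

**Theorem 1.** *Let $Z$ be unbiased for quadratics and bounded by $A$. For every $\delta>0$ there is a constant $C=C(A,\delta)$ such that, in every $A$-regular network and at every $\theta$,*

$$\mathbb E|J^Z|^2\le C\,r^\delta,\qquad \mathbb E|\operatorname{Bias}|^2\le \frac{C\,r^\delta}{N}.\tag{5}$$

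*For the component along any fixed unit vector, both bounds hold without the factor $r^\delta$. In particular, if there are no random weights, then $|\operatorname{Bias}|\le C/\sqrt N$.*

The constant does not depend on the wiring or on $N$, $K$, $d$, $r$. Neither the hypothesis (1) nor the rate can be improved.

**Theorem 2.** *Fix $K\ge2$.*

*(a) If $Z$ is not unbiased for quadratics, there is a sequence of $2$-regular networks with $r=1$ on which $\liminf_{N}\mathbb E|\operatorname{Bias}|^2>0$.*

*(b) For every sufficiently large $N$ there are two $2$-regular networks with $r=1$ such that every rule has $\mathbb E|\operatorname{Bias}|^2\ge c/N$ on one of them. Here $c>0$ is an absolute constant.*

Call a rule *consistent* if, for each $A$ and $r$, its mean squared bias tends to zero uniformly over $A$-regular networks. For a binary variable $y\in\{0,1\}$ with scalar logit $\eta$, a *scalar rule* is a number $w(\eta,y)$ used in place of $\mathrm dy/\mathrm d\eta$.

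**Corollary 1.** A bounded rule is consistent if and only if it is unbiased for quadratics. For binary variables, ZGR is the only consistent scalar rule. In particular, binary ST and DARN are inconsistent, and so are binary GR and GS-ST at every fixed temperature $t>0$.

Within the binary Gumbel-Rao family, only the cold limit is consistent. Its small bias also does not build up over the iterations of training.

**Corollary 2.** In the setting of Theorem 1, suppose that there are no random weights, $\Theta=\mathbb R^r$ and $|f|\le A$. Then $T$ steps of SGD with $J^Z$ and step size $T^{-1/2}$ satisfy

$$\frac1T\sum_{n<T}\mathbb E|\nabla F(\theta_n)|^2\le C\Big(\frac{r^\delta}{\sqrt T}+\frac1N\Big).$$

### 3.3 Removing the Bias

By Theorem 2(b), an exactly unbiased estimator cannot be a local rule. We construct one from auxiliary runs in which some variables are relaxed.

Give each node its own independent sign vector $\xi_k$, and let $\tilde z_k$ be (2) with $p=p_k(\cdot|s_k)$. For a function $\psi(\theta,z_1,\dots,z_k)$, showing only its last argument, define

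$$\begin{aligned}
P_k\psi&=\textstyle\sum_xp_k(x|s_k)\,\psi(e_x), &Q_k\psi&=\psi(\tilde z_k),\\
(R_k\psi)(z)&=\psi(z)-\psi(0)-\mathrm D\psi(0)z-\tfrac12\mathrm D^2\psi(0)[z,z],\qquad&\Delta_k&=(P_k-Q_k)R_k .
\end{aligned}\tag{6}$$

Thus $P_k$ sums node $k$ out, $Q_k$ relaxes it, and $R_k$ removes the quadratic Taylor polynomial in $z_k$. The operators $P_k,Q_k,\Delta_k$ return functions of $(\theta,z_{<k})$. Write $Q_{i:j}=Q_i\cdots Q_j$, with the empty product equal to the identity. Set $V_k=Q_{k+1:N}\Phi$ and, for $j<k$,

$$a_k=R_kV_k-Q_kR_kV_k,\qquad b_k=Q_{1:k-1}\Delta_kV_k,\qquad c_{jk}=\Delta_jQ_{j+1:k-1}\Delta_kV_k .\tag{7}$$

Besides $\theta$ and the signs, $a_k$ depends on $z_{\le k}$, $c_{jk}$ depends on $z_{<j}$, and $b_k$ depends on no discrete variable.

Draw a discrete sample from (3), the signs, a uniform index $k\in\{1,\dots,N\}$ and a uniform index $j<k$. With the score $S_j=\sum_{l<j}\partial_\theta\log p_l(x_l|s_l)$, the correction is

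$$H=N\big(\partial_\theta b_k-\mathrm D^Za_k\big)+N(k-1)\big(\partial_\theta c_{jk}+c_{jk}S_j\big).\tag{8}$$

The second term is absent when $k=1$. For $\pi\in(0,1]$ the debiased estimator is

$$\boxed{\hat J=J^Z+\frac{\chi}{\pi}H,\qquad\chi\sim\operatorname{Bernoulli}(\pi),}\tag{9}$$

where $J^Z$, $H$ and $\chi$ are drawn independently given $\omega$.

A *pass* is one evaluation of (3) with real vectors $z_l$, together with its backward sweep. We use the standard cost model of automatic differentiation, in which directional derivatives of fixed order and reverse-mode gradients cost a constant factor (Griewank & Walther, 2008).

**Theorem 3.** *Let $Z$ be unbiased for quadratics.*

*(a) In every network (3) with $C^7$ functions, balanced or not, and for every $\omega$,*

$$\mathbb E[H\mid\omega]=-\operatorname{Bias},\qquad\text{hence}\qquad\mathbb E[\hat J\mid\omega]=J.$$

*The expected cost of $\hat J$ is $1+O(\pi K^2)$ passes.*

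*(b) If the network is $A$-regular and $Z$ is bounded by $A$, then $\mathbb E|H|^2\le Cr^\delta/N$ for every $\delta>0$, with $C=C(A,\delta)$. Consequently the total variance satisfies*

$$\mathbb E\operatorname{Var}(\hat J\mid\omega)\le\mathbb E\operatorname{Var}(J^Z\mid\omega)+\frac{Cr^\delta}{\pi N}.$$

Take $Z=Z^{\rm ZGR}$ and $\pi=N^{-1/2}$. The estimator is then plain ZGR on all but a fraction $N^{-1/2}$ of the iterations, yet it is exactly unbiased. In regular networks with fixed $K$ and $r$ polynomial in $N$, both overheads vanish.

The orders of magnitude explain the construction. Each $R_k$ contributes a factor $\varepsilon^3$, so the first term of (8) has size $N\varepsilon^3=N^{-1/2}$. The score has size $\sqrt N$, which is what makes RF noisy. In (8) it multiplies only a term of size $N^2\varepsilon^6=1/N$.

## 4 Examples

### 4.1 Regular Networks

**Stochastic binary networks at initialization.** Take sigmoid units with any acyclic wiring and weights $\varepsilon\,\omega_{lk}\theta_{kl}$. Here the $\omega_{lk}$ are independent uniform signs, and $\theta$ contains the biases and the bounded magnitudes $\theta_{kl}$. Then $\bar g_{kl}=0$, so the network is regular whenever the loss has bounded derivatives. This includes a fixed number of layers of width $n$ with weights $O(n^{-1/2})$. It also includes autoregressive networks of depth $N$.

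**Residual networks with discrete routing.** Let $u_{k+1}=u_k+\varepsilon\,\omega_kh_k(u_k,\theta,x_k)$, where $x_k$ selects one of $K$ branches and $\omega_k$ is a uniform sign. Again $\bar g_{kl}=0$, so only smoothness needs to be checked.

**Quantized residual streams without random weights.** Apply the stochastic quantizer of Louizos et al. (2019) to the increments of a scalar stream:

$$u_{k+1}=u_k+\varepsilon\,\big\lfloor\varepsilon\,h_k(u_k,\theta)+\tau_k(u_k,\theta)\,\ell_k\big\rceil .$$

The noise $\ell_k$ is logistic, and rounding is to a fixed symmetric range of integers. Suppose that $h_k$ and $\log\tau_k$ are bounded together with their first seven derivatives. The mean of the rounded value is a smooth function of $(\varepsilon h_k,\tau_k)$ that is odd in its first argument. Its derivatives in $(u_k,\theta)$ are therefore $O(\varepsilon)$. The messages do not depend on $s$, so balance holds at every parameter value.

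### 4.2 Separation from ST and RF

Let the $x_k\in\{-1,0,1\}$ have logits $(\theta,0,\theta)$, and let the loss be $\cos(\varepsilon\sum_kx_k)$. This network is regular and has no random weights.

**Proposition 1.** At every fixed $\theta$, the gradient of this network has a nonzero limit as $N\to\infty$. The ST estimate is identically zero. For fixed $M$, the variance of RF($M$) is $\Omega(N)$.

An average of $T$ independent estimates thus has mean squared error $\Omega(1)$ for ST and $\Omega(N/T)$ for RF($M$). By Theorem 1, the error for ZGR is $O(1/T+1/N)$. For $1\ll T\ll N$, only ZGR is accurate.

## 5 Discussion / Conclusion

In the central limit theorem, a sum of small variables forgets everything about its terms except two moments. Our results show that backpropagation through a regular network behaves in the same way: a bounded rule is consistent exactly when it differentiates those two moments correctly. The remaining error has an unbiased estimator that is cheap and small. Since Theorem 3(a) does not need balance, $H$ can also measure the bias of ZGR in any smooth trained network, though without a guarantee on its precision.

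The quantitative results have limits. Smoothness excludes ReLU blocks and noise of bounded support. The random-sign examples describe initialization, since trained weights need not stay independent. Some condition like balance is necessary: for independent signs $x_k$ with $\mathbb P(x_k=1)=\sigma(\theta)$ and loss $\sin(\varepsilon\sum_kx_k)$, the true gradient at $0$ is already of order $\sqrt N$. Our constants come from Gronwall's inequality and grow quickly with $A$. We report no experiments.

# A Proofs

## A.1 Exact Identities

**Proof of Theorem 3(a).** Fix $\omega$. All expectations in this subsection are then finite sums.

Let $\bar Q_k$ be the average of $Q_k$ over $\xi_k$. The vectors $z_k$ and $\tilde z_k$ have the same first two moments, so $P_k$ and $\bar Q_k$ agree on polynomials of degree at most two in $z_k$. The average of $\Delta_k$ is therefore

$$\bar\Delta_k=(P_k-\bar Q_k)R_k=P_k-\bar Q_k .$$

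The sign vectors are independent, so the average of each operator product in (7) is the product of the averages. Put $v_k=\bar Q_{k+1:N}\Phi$. Then $v_N=\Phi$, $v_{k-1}=\bar Q_kv_k$, and $v_0$ is a function of $\theta$ alone.

*The true gradient.* For every $n\le N$, telescoping gives

$$P_{1:n}=\bar Q_{1:n}+\sum_{k\le n}P_{1:k-1}\bar\Delta_k\bar Q_{k+1:n}.$$

Apply this to $F=P_{1:N}\Phi$, and then to each factor $P_{1:k-1}$ in the result:

$$F=v_0+\sum_k\bar Q_{1:k-1}\bar\Delta_kv_k+\sum_{j<k}P_{1:j-1}\bar\Delta_j\bar Q_{j+1:k-1}\bar\Delta_kv_k=v_0+\sum_k\mathbb Eb_k+\sum_{j<k}\mathbb Ec_{jk}.$$

The law of the signs does not depend on $\theta$, and the law of $x_{<j}$ has score $S_j$. Hence

$$J=\partial_\theta v_0+\sum_k\mathbb E\,\partial_\theta b_k+\sum_{j<k}\mathbb E\big[\partial_\theta c_{jk}+c_{jk}S_j\big].\tag{10}$$

*The mean of the estimator.* Let $T=\sum_i\gamma_i(\theta,z_{<k})\,h_i(z_k)$, where the $h_i$ are polynomials of degree at most two. By (4),

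$$\mathrm D^ZT=\sum_i\Big(h_i(z_k)\,\mathrm D^Z\gamma_i+\gamma_i\,\mathrm Dh_i(z_k)\,Z(\eta_k,x_k)\,\mathrm D^Z\eta_k\Big).$$

The quantities $\gamma_i$, $\mathrm D^Z\gamma_i$ and $\mathrm D^Z\eta_k$ are determined by $x_{<k}$. The operator $\mathrm D^Z$ obeys the product and chain rules, so (1) yields

$$\mathbb E[\mathrm D^ZT\mid x_{<k}]=\mathrm D^ZP_kT=\mathrm D^Z\bar Q_kT .$$

Taking $T=v_k-R_kv_k$, we obtain

$$\mathbb E[\mathrm D^Zv_k-\mathrm D^Zv_{k-1}]=\mathbb E\,\mathrm D^Z(R_kv_k-\bar Q_kR_kv_k)=\mathbb E\,\mathrm D^Za_k.$$

Summing over $k$ gives

$$\mathbb EJ^Z=\partial_\theta v_0+\sum_k\mathbb E\,\mathrm D^Za_k.\tag{11}$$

The factors $N$ and $N(k-1)$ in (8) are the inverse probabilities of the sampled indices. Thus $\mathbb EH$ equals (10) minus (11), which is $-\operatorname{Bias}$.

*Cost.* We have $(R_k\psi)(z)=\psi(z)-\sum_{i\le2}\frac1{i!}\partial_t^i\psi(tz)|_{t=0}$. Expanding $P_j-Q_j$ and $P_k-Q_k$ writes $c_{jk}$ as a sum of $(K+1)^2$ terms. Each term is a fixed combination of derivatives of one forward computation in two scalars, of order at most two in each. The term and its gradient cost $O(1)$ passes. In the same way, $b_k$ costs $O(K)$ passes, and $a_k$ and $S_j$ cost $O(1)$. The correction is computed only when $\chi=1$. □

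## A.2 Moment Bounds

In this subsection the network is $A$-regular, and $Z$ is bounded by $A$ and satisfies (1). Constants $C$ depend only on $A$ and on the moment order.

For $q\ge2$ and a random matrix $X$ with $n$ columns, define

$$\|X\|_q=\Big(\tfrac1n\,\mathbb E\operatorname{tr}(X^{\mathsf T}X)^{q/2}\Big)^{1/q}.$$

For scalars and column vectors this is the usual $L^q$ norm. Conditional expectation is a contraction in this norm. For any random matrix $U$, the ideal property of Schatten norms and Hölder's inequality give

$$\|UX\|_q\le\big\||U|\,X\big\|_q\le\big\||U|\big\|_{2q}\,\|X\|_{2q}.$$

A row vector with $r$ entries satisfies

$$\mathbb E|X|^2\le r^{2/q}\|X\|_q^2.\tag{12}$$

We use the following published inequality.

**Lemma A.1** (Ricard & Xu, 2016; see also Huang et al., 2022). *If $q\ge2$ and $X,Y$ are random matrices of equal size with $\mathbb E[Y|X]=0$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$. Hence martingale differences $Y_l$ satisfy $\|\sum_lY_l\|_q^2\le(q-1)\sum_l\|Y_l\|_q^2$.*

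We also need bounds on $p_x=p_l(x|\cdot)$ that do not involve $K$. For $1\le i\le7$,

$$|\mathrm D^i\log p_x|\le C,\qquad|\mathrm D^ip_x|\le Cp_x,\qquad|\mathrm D^i\sqrt{p_x}|\le C\sqrt{p_x}.\tag{13}$$

These follow by induction from $\mathrm D\log p_x=\mathrm D\eta_x-\sum_yp_y\mathrm D\eta_y$. The first bound up to order $i$ implies the other two up to order $i$. The second then implies the first at order $i+1$.

**Runs.** In a *run*, each node is either sampled or relaxed, and the outputs of at most two nodes are multiplied by *gates* $t_l\in[0,1]$. Draw the run at a base point $(\theta,t)$, and mark base values by a star. Keep the sampled indices and signs fixed, and regard the states as functions of $(\theta,t)$. Before gating, a relaxed node outputs $\zeta_l(s)=\tilde z_l(s)$, and a sampled node outputs

$$\zeta_l(s)=e_{x_l}+Z_l\,(\eta_l(s)-\eta_l^*).$$

There are two modes.

- In *rule mode*, $Z_l=Z(\eta_l^*,x_l)$. No sampled node may come after a gated node.
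- In *frozen mode*, $Z_l=0$. A sampled node that comes after a gated node must itself be gated.

The ordinary derivative in $\theta$ at the base point is $\mathrm D^Z$ in rule mode and $\partial_\theta$ in frozen mode.

Let $\alpha$ be a nonempty list of differentiations, with at most three in each gate and at most one in $\theta$. If $r=1$, all nodes are relaxed and there are no gates, we also allow two differentiations in $\theta$. Let $n(\alpha)$ be the number of gate differentiations. Then $\partial^\alpha s_k$ has $r$ columns if $\alpha$ contains $\theta$, and one column otherwise.

**Lemma A.2.** *In every run, for all $k\le N+1$ and $q\ge2$,*

$$\|\partial^\alpha s_k\|_q\le C\varepsilon^{n(\alpha)}.$$

*The same bound holds for $\partial^\alpha f(s_{N+1})$. At a sampled node it also holds for $\partial^\alpha\Lambda_k$, where $\Lambda_k=p_k(x_k|s_k)/p_k(x_k|s_k^*)$.*

*Proof.* Let $\mathcal F_l$ be generated by the weights, indices and signs of nodes $1,\dots,l$. The state $s_l$ and its derivatives are $\mathcal F_{l-1}$-measurable. Put $M_{kl}(s)=G_{kl}(s)\zeta_l(s)$. The Faà di Bruno formula gives

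$$\partial^\alpha[M_{kl}(s_l)]=\sum_{\{\beta_1,\dots,\beta_i\}}U_l,\qquad U_l=\mathrm D^iM_{kl}(s_l)[\partial^{\beta_1}s_l,\dots,\partial^{\beta_i}s_l].\tag{14}$$

The sum is over the partitions of the list $\alpha$. At most one argument has several columns. We place it last and apply the multilinear map column by column. For a fixed partition put

$$\rho_l=\big\|\,|\partial^{\beta_1}s_l|\cdots|\partial^{\beta_{i-1}}s_l|\;\partial^{\beta_i}s_l\big\|_q .$$

*Step 1: one node.* We claim that

$$\|U_l\|_q\le C\rho_l\quad\text{for every node},\qquad\big\|\mathbb E[U_l|\mathcal F_{l-1}]\big\|_q\le A\varepsilon\rho_l\quad\text{for every ungated node}.\tag{15}$$

For a relaxed node, write

$$M_{kl}=\mu+\sum_x\xi_{lx}\nu_x,\qquad\mu=\sum_xp_x\,g_{kl}(\cdot,x),\qquad\nu_x=\sqrt{p_x}\,\big(g_{kl}(\cdot,x)-\mu\big).$$

By (13), $|\mathrm D^i\mu|\le C$ and $|\mathrm D^i\nu_x|\le C\sqrt{p_x}$. Lemma A.1, applied to the sum over $x$, gives the first bound in (15) because $\sum_x p_x=1$. To see this when the $p_x$ are random, apply the lemma conditionally on $\mathcal F_{l-1}$ and $\omega_l$, and then integrate the $q$-th power. The conditional mean of $\mathrm D^iM_{kl}$ given $\mathcal F_{l-1}$ is $\mathrm D^im_{kl}$, so balance gives the second bound.

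For a sampled node with no gate before it, $s_l$ does not depend on the gates. Only $i=1$ contributes, and

$$\mathrm DM_{kl}=\mathrm Dg_{kl}(\cdot,x_l)+G_{kl}Z_l\,\mathrm D\eta_l$$

has norm at most $A+A^3$. Given $\mathcal F_{l-1}$, the index $x_l$ is independent of $\omega_l$. In rule mode, (1) for linear functions says that $Z_l$ has mean $\mathrm dp/\mathrm d\eta$. The conditional mean of $\mathrm DM_{kl}$ is then $\mathrm Dm_{kl}$. In frozen mode it is $\sum_xp_x\mathrm D\bar g_{kl}(\cdot,x)$. Both have norm at most $A\varepsilon$.

A sampled node after a gate is gated and frozen. For it, $M_{kl}=g_{kl}(\cdot,x_l)$ and the first bound is immediate. This proves (15). The same arguments without derivatives give $\|M_{kl}(s_l)\|_q\le C$.

*Step 2: summing over nodes.* We use induction on the length of $\alpha$, for all $q$ simultaneously. Write $n=n(\alpha)$ and $y_l=\|\partial^\alpha s_l\|_q$. The partition with one block has $\rho_l=y_l$. Every other partition has $\rho_l\le C\varepsilon^n$, by Hölder's inequality and the induction hypothesis.

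For an ungated node, split $U_l$ into its conditional mean and a martingale difference. By (15), Lemma A.1, the Cauchy–Schwarz inequality and $N\varepsilon^2=1$,

$$\Big\|\varepsilon\sum_{l<k,\ \rm ungated}U_l\Big\|_q\le A\varepsilon^2\sum_{l<k}\rho_l+C\Big(\varepsilon^2\sum_{l<k}\rho_l^2\Big)^{1/2}\le C\Big(\frac1N\sum_{l<k}\rho_l^2\Big)^{1/2}.$$

A gated node contributes $\varepsilon\,\partial^\alpha[t_lM_{kl}(s_l)]$, and $s_l$ does not depend on $t_l$. There are three cases.

- If $\alpha$ does not contain $t_l$, the norm is at most $C\varepsilon(y_l+\varepsilon^n)$, by (14) and (15).
- If $\alpha$ contains $t_l$ once, the remaining list is shorter or empty. The norm is at most $C\varepsilon\cdot\varepsilon^{n-1}$.
- If $\alpha$ contains $t_l$ more than once, the contribution is zero.

Finally, the component $\theta$ of $s_k$ contributes only when $\alpha$ is a single differentiation in $\theta$. In that case $n=0$ and its norm is $1$. There are at most two gates and boundedly many partitions, so

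$$y_k^2\le C\varepsilon^{2n}+\frac CN\sum_{l<k}y_l^2 .$$

Induction on $k$ gives $y_k^2\le C\varepsilon^{2n}(1+C/N)^{k-1}\le Ce^C\varepsilon^{2n}$.

The derivatives of $f$ are bounded by assumption. Those of $\Lambda_k$ in $s_k$ are bounded at the base point by (13). The remaining claims follow from the Faà di Bruno formula and Hölder's inequality. □

**Lemma A.3.** *For every $q\ge2$ and all indices,*

$$\|\mathrm D^Za_k\|_q+\|\partial_\theta b_k\|_q\le C\varepsilon^3,\qquad\|c_{jk}\|_q+\|\partial_\theta c_{jk}\|_q\le C\varepsilon^6,\qquad\|S_j\|_q\le C\sqrt N.$$

*Proof.* Taylor's formula gives

$$(R_k\psi)(z)=\tfrac12\int_0^1(1-t)^2\,\partial_t^3\psi(tz)\,\mathrm dt.\tag{16}$$

Thus $\mathrm D^Za_k$ is a difference of two integrals of $\partial^\alpha f(s_{N+1})$ with $n(\alpha)=3$. Both runs are in rule mode. The nodes before $k$ are sampled, node $k$ is gated and either sampled or relaxed, and the later nodes are relaxed. Lemma A.2 and Minkowski's inequality give the bound.

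For $b_k$ and $c_{jk}$, we represent each operator $P_l$ by a frozen sample:

$$P_l\psi=\mathbb E_{x_l\sim p_l(\cdot|s_l^*)}\big[\Lambda_l\,\psi(e_{x_l})\big].$$

This identity holds in a neighbourhood of the base point, so it can be differentiated. The factor $\Lambda_l$ does not depend on $t_l$ or on later gates. By (16), $c_{jk}$ is therefore a signed sum of four terms

$$\tfrac14\iint_{[0,1]^2}(1-t_j)^2(1-t_k)^2\;\mathbb E\Big[\partial_{t_j}^3\partial_{t_k}^3\big(\Lambda\,f(s_{N+1})\big)\,\Big|\,\omega,\xi,x_{<j}\Big]\,\mathrm dt_j\,\mathrm dt_k .$$

Each integrand comes from a run in frozen mode with base point $(\theta,t_j,t_k)$. The nodes before $j$ are sampled. Each of $j,k$ is gated and either sampled or relaxed. All other nodes are relaxed. The factor $\Lambda$ is the product of the $\Lambda_l$ over the sampled gated nodes. The same formula with one more derivative represents $\partial_\theta c_{jk}$.

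Expand by the Leibniz rule. Since $\Lambda$ does not depend on $t_k$, the loss is differentiated in every term. An undifferentiated $\Lambda_l$ equals $1$. Each term carries six gate derivatives in total, so Lemma A.2 and Hölder's inequality bound it by $C\varepsilon^6$. The argument for $\partial_\theta b_k$ is the same, with one gate and all other nodes relaxed.

Finally, $S_j=\sum_{l<j}\mathrm D\log p_l(x_l|s_l)\,\partial_\theta s_l$ is a sum of martingale differences. Each has norm at most $C$, by (13) and Lemma A.2 in frozen mode. Lemma A.1 completes the proof. □

## A.3 Upper Bounds

**Proof of Theorem 3(b).** By Lemma A.3 and Hölder's inequality, uniformly in the sampled indices,

$$\|H\|_q\le C\big(N\varepsilon^3+N^2\varepsilon^6(1+\sqrt N)\big)\le CN^{-1/2}.$$

Apply (12) with $q=\max(2,2/\delta)$ to get $\mathbb E|H|^2\le Cr^\delta/N$. By conditional independence, the term $\chi H/\pi$ adds at most $\mathbb E[|H|^2\mid\omega]/\pi$ to the conditional variance. □

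**Proof of Theorem 1.** Lemma A.2 in rule mode, with all nodes sampled and no gates, gives $\|J^Z\|_q\le C$. With (12) this proves the first bound. Theorem 3 and Jensen's inequality give

$$\mathbb E|\operatorname{Bias}|^2\le\mathbb E|H|^2\le Cr^\delta/N.$$

For a fixed direction, restrict $\theta$ to a line. The restricted network is $A$-regular with $r=1$. Without random weights the bias is deterministic, and we may take the supremum over directions. □

**Proof of Corollary 2.** We use $v_0$ as a potential. It satisfies $|v_0|\le A$. Lemma A.2 with two differentiations in $\theta$, applied on every line, gives $|\mathrm D^2v_0|\le C$. Also on every line, (11) and Lemma A.3 give $|\mathbb EJ^Z-\nabla v_0|\le C\varepsilon$. Theorem 1 then implies $|\nabla F-\nabla v_0|\le C\varepsilon$.

For step size $\gamma$, Taylor's inequality and (5) yield

$$\mathbb Ev_0(\theta_{n+1})\le\mathbb Ev_0(\theta_n)-\tfrac\gamma2\,\mathbb E|\nabla v_0(\theta_n)|^2+C\gamma/N+C\gamma^2r^\delta.$$

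Sum over $n<T$, set $\gamma=T^{-1/2}$, and use $|\nabla F|^2\le2|\nabla v_0|^2+C/N$. □

## A.4 Lower Bounds

**Proof of Theorem 2.** Fix $\eta,v,a\in\mathbb R^K$ with $\|v\|_\infty,\|a\|_\infty\le1$. Give all nodes the logits $\eta+\theta v$ and work at $\theta=0$. Write $\dot p=\Sigma v$ and $w_x=a^{\mathsf T}Z(\eta,x)v$. The bias of the rule on the function $(a^{\mathsf T}z)^i$ is

$$\beta_i=\sum_x\big(i\,p_xw_xa_x^{i-1}-\dot p_xa_x^i\big).$$

Let $\omega_l$ equal $2$ with probability $1/3$ and $-1$ otherwise. Its characteristic function satisfies

$$\varphi(\tau)=1-\tau^2-\mathrm i\tau^3/3+O(\tau^4),\qquad\varphi'(\tau)=-2\tau-\mathrm i\tau^2+O(\tau^3).$$

Let the only nonzero messages be $g_{N+1,l}(x)=\omega_la_x$. With the loss $\cos u$ or $\sin u$, this network is $2$-regular. We treat both at once through the loss $e^{\mathrm iu}$, for which $J^Z=\mathrm i\,e^{\mathrm iu}\varepsilon\sum_l\omega_lw_{x_l}$. Put $\Psi=\sum_xp_x\varphi(\varepsilon a_x)$. Independence gives

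$$\mathbb E\operatorname{Bias}=N\Psi^{N-1}\sum_x\big(\varepsilon\,p_xw_x\,\varphi'(\varepsilon a_x)-\dot p_x\,\varphi(\varepsilon a_x)\big).\tag{17}$$

The real and imaginary parts are the mean biases of the two networks. By Jensen's inequality, it suffices to bound one of them from below.

(a) Constants and the functions $a^{\mathsf T}z$ and $(a^{\mathsf T}z)^2$ span the quadratics. If (1) fails, we can therefore choose $\eta,v,a$ with $\beta_1\ne0$ or $\beta_2\ne0$. Rescaling $a$ or $v$ preserves this.

If $\beta_2\ne0$, then (17) converges to $-\beta_2\exp(-\sum_xp_xa_x^2)\ne0$, and we take the cosine loss. If $\beta_1\ne0$, use instead the deterministic messages $g_{N+1,l}(x)=\varepsilon a_x$ and the loss $f=u$. This network is $2$-regular when $a$ is small enough, and its bias is $\beta_1$ for every $N$.

(b) Choose $a=v=e_1$, and choose $\eta$ with $p_1=1/2$. Then $\dot p_1=1/4$. Since $\varphi'(0)=0$ and $\sum_x\dot p_x=0$, equation (17) becomes

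$$\mathbb E\operatorname{Bias}=N\Psi^{N-1}\varepsilon\varphi'(\varepsilon)\Big(\frac{w_1}2-\frac14\cdot\frac{\varphi(\varepsilon)-1}{\varepsilon\varphi'(\varepsilon)}\Big).$$

The modulus of the prefactor tends to $2e^{-1/2}$, and

$$\frac{\varphi(\varepsilon)-1}{\varepsilon\varphi'(\varepsilon)}=\frac12-\frac{\mathrm i\varepsilon}{12}+O(\varepsilon^2).$$

The rule enters only through the real number $w_1$, which cannot cancel the imaginary part of the bracket. Hence, uniformly over all rules,

$$|\mathbb E\operatorname{Bias}|\ge\big(e^{-1/2}/24-o(1)\big)\,\varepsilon.$$

The real or the imaginary part has modulus at least $1/\sqrt2$ times this. □

**Proof of Corollary 1.** The equivalence is Theorem 1 together with Theorem 2(a).

For a scalar rule, let $p=\sigma(\eta)$ and $W_y=\mathbb P(y)\,w(\eta,y)$. Condition (1) for the functions $y$ and $y^2$ reads

$$W_0+W_1=p(1-p),\qquad 2W_1=p(1-p).$$

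Its unique solution, $W_0=W_1=p(1-p)/2$, is ZGR. ST has $W_1=p^2(1-p)$ and DARN has $W_1=p(1-p)^2$, so both fail when $p\ne1/2$. At $\eta=0$, GR with temperature $t$ has

$$W_1=\int_0^\infty\tfrac1t\,\sigma'(\ell/t)\,\sigma'(\ell)\,\mathrm d\ell<\tfrac14\cdot\tfrac12,$$

whereas (1) requires $W_1=1/8$. □

**Proof of Proposition 1.** Let $\lambda=\mathbb P(x_k\ne0)$, so that $\lambda'=\lambda(1-\lambda)$. Then $F=(1-\lambda(1-\cos\varepsilon))^N$, and

$$J\to-\tfrac12\lambda(1-\lambda)\,e^{-\lambda/2}\ne0.$$

ST replaces the derivative of $x_k$ by the derivative of its mean, which is zero.

The score is $S=\sum_k(|x_k|-\lambda)$, and $x_k$ is uncorrelated with $|x_k|$. By the central limit theorem, $(\varepsilon\sum_kx_k,\ \varepsilon S)$ converges in law to a pair $(U,W)$ of independent centred Gaussians with variances $\lambda$ and $\lambda(1-\lambda)$. With independent copies $(U_m,W_m)$, it follows that $\varepsilon J^{\mathrm{RF}(M)}$ converges in law to

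$$\frac1{M-1}\sum_m\Big(\cos U_m-\frac1M\sum_{m'}\cos U_{m'}\Big)W_m.$$

This limit has second moment $\lambda(1-\lambda)\operatorname{Var}(\cos U)/(M-1)>0$. Fatou's lemma gives $\mathbb E|J^{\mathrm{RF}(M)}|^2=\Omega(N)$, while the mean $J$ stays bounded. □
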